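# Counting Pairs: A Short Proof of the Memoization Bound for Context Trees on Uniform Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized context trees can be learned faster by sharing work among contexts that match the same data subset. For independent, uniformly distributed data words, Eggeling, Koivisto, and Grosse (2015) bounded the expected number of non-empty subsets matched by contexts of a fixed length with at most $k$ symbols per position, where $k$ is less than the alphabet size. In this work, we prove their bound at full strength by multiplying the numbers of options in three successive choices. The proof needs neither the probability that a given subset is matched nor a summation over subset sizes. As a by-product, we determine in the same model which integer powers of the sample size bound this expectation, up to a constant, for all context lengths at once.

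## 1. Introduction

Context trees represent a conditional distribution compactly by letting many values of the conditioning variables share their parameters (Rissanen, 1983). Parsimonious context trees allow more sharing, since their nodes carry sets of symbols (Bourguignon & Robelin, 2004). The price is a much larger search space for structure learning.

To reduce this cost, Eggeling et al. (2015) proposed *memoization*: nodes on the same level that match the same data subset are solved only once. Their Theorem 1 explains why this helps on small data sets, by bounding the expected number of such subsets for uniform random data and contexts with labels of bounded size. Later work added pruning rules based on score bounds (Eggeling & Koivisto, 2016; 2019).

A related question arises in coding theory, where zero-error list recovery concerns the number of codewords inside a product of small sets. For random codes it is treated by first-moment calculations (Guruswami et al., 2020; Resch & Yuan, 2022). Such calculations can often be replaced by *encoding arguments*, surveyed by Morin et al. (2017). Their analysis of balls in urns names an urn, then some balls in it, and then the positions of all other balls. We borrow this order of description.

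In this work, we prove the memoization bound by counting *pairs* that consist of a data set and one of its matched subsets. The main point is to choose each word together with its membership in the subset. Large subsets of all sizes are then counted at once, and the count is the claimed bound as it stands.

The original proof appears in a supplement to Eggeling et al. (2015) that we could not consult, and we know of no other published proof. We therefore compare our argument with the shortest other proof we know, the first-moment calculation, which we write out.

The next section fixes the notation. Section 3 contains the theorem, its complete proof, and the comparison. In Section 4, which the proof does not use, we study when the bound itself can be simplified. Section 5 concludes.

## 2. Contexts and Data Subsets

Let $\Sigma$ be an alphabet of $\sigma$ symbols, and let $1\le k<\sigma$. A *$k$-context* of length $\ell$ is a product set $C=C_\ell\times\cdots\times C_1\subseteq\Sigma^\ell$ whose *labels* $C_j$ are non-empty and have at most $k$ symbols.

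The data are $n\ge1$ words drawn independently and uniformly from $\Sigma^d$, where $d\ge\ell$. A context of length $\ell$ reads only $\ell$ positions, so we discard the others. The *data set* $x=(x^1,\dots,x^n)$ is then one of $\sigma^{\ell n}$ equally likely outcomes.

A context $C$ *matches* the set of IDs $\{i : x^i\in C\}$. We write $N$ for the number of distinct non-empty sets matched by $k$-contexts of length $\ell$. Following Eggeling et al. (2015), we put

$$\binom{n}{r}_*=\binom n1+\cdots+\binom nr .$$

Because this sum starts at 1, their bound has to be read as counting non-empty subsets. Indeed, for $n=k=\ell=1$ it equals $1+1/\sigma$, whereas two subsets are matched if the empty one is included. To include the empty set, add 1 to the upper bounds below.

## 3. Theoretical Analysis

The intuition is as follows. Naming a label of size $k$ costs a factor of $\binom\sigma k$, and every symbol known to lie in that label saves a factor of $\sigma/k$. The exponent $r_k$ below is the number of words after which a context has paid for itself.

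### 3.1. The Bound and Its Proof

**Theorem 1** (Eggeling et al., 2015) *Let $1\le k<\sigma$. For $n$ independent uniform data words and any context length $\ell$,*

$$\mathbb E[N]\le\binom{n}{r_k-1}_*+\binom{n}{r_k}\left(1+\left(\frac k\sigma\right)^{\ell}\right)^{n},$$

*where*

$$r_k=\left\lceil \ln\binom\sigma k\Big/\ln\frac\sigma k\right\rceil\le\left\lceil k\left(1+\frac1{\ln\frac\sigma k}\right)\right\rceil .$$

*Proof.* By definition, $r=r_k$ is the least integer such that

$$\binom\sigma k\,k^r\le\sigma^r. \tag{1}$$

There are $\binom n{r-1}_*$ non-empty sets of fewer than $r$ IDs, which gives the first term. If $n<r$, there are no others.

Let $n\ge r$. We count the pairs $(x,S)$ in which $S$ is a matched subset of the data set $x$ and $|S|\ge r$. In such a pair, the words with IDs in $S$ lie in a context $C$ whose labels have exactly $k$ symbols: take a $k$-context that matches $S$ and enlarge its labels. Hence every pair is produced at least once by the following choices.

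1. Choose $r$ IDs and put them in $S$. There are $\binom nr$ options.
2. At each position $j$, choose the label $C_j$, and choose from $C_j$ the symbols of these $r$ words. By (1), there are at most $\sigma^r$ options per position.
3. For each of the other $n-r$ IDs, either leave it out of $S$ and choose its word from $\Sigma^\ell$, or put it in $S$ and choose its word from $C$. There are $\sigma^\ell+k^\ell$ options per ID.

The expected number of matched subsets of size at least $r$ is the number of pairs divided by the number of data sets. It is thus at most

$$\frac{\binom nr\,\sigma^{r\ell}\,(\sigma^\ell+k^\ell)^{n-r}}{\sigma^{\ell n}}=\binom nr\left(1+\left(\frac k\sigma\right)^\ell\right)^{n-r},$$

which does not exceed the second term.

For the estimate of $r_k$, the inequality $e^k\ge k^k/k!$ gives $\binom\sigma k\le\sigma^k/k!\le(e\sigma/k)^k$. Take logarithms, divide by $\ln(\sigma/k)>0$, and round up. ∎

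### 3.2. Comparison with the First-Moment Calculation

The routine approach treats one subset at a time. Put $p=(k/\sigma)^\ell$. After enlarging the labels, independence and a union bound over contexts show that a fixed set of $s\ge r$ IDs is matched with probability at most $\binom\sigma k^{\ell}p^s$. By (1), this is at most $p^{s-r}$. Summing over the subsets, grouped by size, bounds the contribution of the large ones by

$$\sum_{s=r}^n\binom ns p^{s-r}\le\sum_{s=r}^n\binom ns\binom sr p^{s-r}=\binom nr\sum_{u=0}^{n-r}\binom{n-r}{u}p^{u}=\binom nr(1+p)^{n-r}.$$

Both proofs are elementary, and both rest on enlarging the labels and on (1). The calculation, however, first splits the count by size and must then reassemble it. This takes the auxiliary factor $\binom sr$, an identity for products of binomial coefficients, a change of index, and the binomial theorem. Counting pairs needs none of these steps, nor the probability estimate before them, because the size of $S$ is never fixed.

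The count also explains the shape of the bound. The two summands of $1+(k/\sigma)^\ell$ are the two alternatives in the third choice: a word is either outside $S$ or inside it.

## 4. Case Studies

The last factor in Theorem 1 is at most $e$ once $\ell\ge\log_{\sigma/k}n$, but it can be large for shorter contexts. It arises only because the enlarged context no longer determines $S$. One may therefore hope to skip the enlargement and obtain a still shorter proof of a better bound. The following result, proved in the Appendix, says exactly when this works.

**Proposition 2** *Fix $1\le k<\sigma$ and an integer $t\ge1$, and let*

$$z=\sum_{h=1}^k\binom\sigma h\left(\frac h\sigma\right)^t .$$

*For independent uniform data words, the following hold.*

*(a) If $z\le1$, then $\mathbb E[N]\le\binom nt_*$ for all $n$ and $\ell$.*

*(b) If $z>1$, then $\mathbb E[N]/n^t$ is unbounded as $n$ and $\ell$ vary.*

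First, consider $k=2$, the value used in the experiments of Eggeling et al. (2015). For $t=3$ and every $\sigma\ge3$ we have $z=(4\sigma-3)/\sigma^2\le1$. Thus (1) holds for $r=3$. It fails for $r=2$, since $2\sigma(\sigma-1)>\sigma^2$. Hence $r_2=3$, and the last factor can be dropped:

$$\mathbb E[N]\le n+\binom n2+\binom n3\qquad\text{for every }\ell .$$

Second, consider $\sigma=10$ and $k=5$, where $r_k=\lceil\log_2 252\rceil=8$. For $t=8$, the last two terms of $z$ already give

$$z\ge252\,(1/2)^8+210\,(2/5)^8>1.1 .$$

Here the last factor cannot be replaced by any constant, so the shortcut fails in general. Consequently, the informal estimate $O(n^{r_k})$ for the number of expanded nodes, which Eggeling et al. (2015) give after their theorem, does not always hold uniformly in the depth. Their theorem is unaffected.

## 5. Concluding Remarks

We have obtained the memoization bound for uniform random data from the definition of $r_k$ and one application of the product rule. The proof covers all parameters of the original statement and gives the slightly smaller exponent $n-r_k$ in place of $n$. For $k=2$, the same count yields a cubic bound at every level. These results assume independent uniform words, and they make no claim about structured data such as biological sequences.

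## References

Bourguignon, P.-Y. and Robelin, D. Modèles de Markov parcimonieux. In *Proc. JOBIM*, 2004.

Eggeling, R. and Koivisto, M. Pruning rules for learning parsimonious context trees. In *Proc. UAI*, 2016.

Eggeling, R. and Koivisto, M. (with Grosse, I.). Algorithms for learning parsimonious context trees. *Machine Learning*, 2019. doi:10.1007/s10994-018-5770-9.

Eggeling, R., Koivisto, M., and Grosse, I. Dealing with small data: On the generalization of context trees. In *Proc. ICML*, volume 37 of *JMLR: W&CP*, pp. 1245–1253, 2015.

Guruswami, V., Mosheiff, J., Resch, N., Silas, S., and Wootters, M. Sharp threshold rates for random codes. arXiv:2009.04553, 2020.

Morin, P., Mulzer, W., and Reddad, T. Encoding arguments. *ACM Computing Surveys*, 50(3), 2017. arXiv:1603.08777.

Resch, N. and Yuan, C. Threshold rates of codes ensembles: Linear is best. arXiv:2205.01513, 2022.

Rissanen, J. A universal data compression system. *IEEE Trans. Inform. Theory*, 29:656–664, 1983.

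## Appendix: Proof of Proposition 2

(a) Repeat the count of Section 3.1 with $t$ in place of $r$, but let $C$ be a $k$-context that matches $S$, without enlarging it. The second choice now has $\sum_{h=1}^k\binom\sigma h h^t=z\sigma^t\le\sigma^t$ options per position. The third has only $\sigma^\ell$ options per ID, since the word and $C$ determine membership in $S$. There are thus at most $\binom nt\sigma^{\ell n}$ pairs, and $\mathbb E[N]\le\binom n{t-1}_*+\binom nt=\binom nt_*$.

(b) Let $\ell\ge1$ and write $v(C)=|C|/\sigma^\ell$. Summing over all $k$-contexts of length $\ell$ gives $\sum_C v(C)^t=z^\ell$. As in the standard method of types, we group the contexts by how many labels of each size they have. There are at most $(\ell+1)^k$ groups, and $v(C)$ is constant on each. Hence some group of $m$ contexts, with common value $v$, satisfies

$$m\,v^t\ge z^\ell/(\ell+1)^k .$$

Put $\lambda=k\ln(2k\ell)$ and $n=\lceil\lambda/v\rceil$, so that $\lambda\le nv\le\lambda+1$.

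Call a context $C$ *tight* if, for every position $j$ and every symbol $a\in C_j$, some data word lies in $C$ and has $a$ at position $j$. A tight context can be read off from the words it matches, so distinct tight contexts match distinct non-empty subsets.

Let $C$ belong to the chosen group. A random word meets the requirement for a given pair $(j,a)$ with probability $v/|C_j|\ge v/k$. All $n$ words fail to meet it with probability at most $e^{-nv/k}\le1/(2k\ell)$. There are at most $k\ell$ pairs $(j,a)$, so $C$ is tight with probability at least $1/2$. Therefore $\mathbb E[N]\ge m/2$, and

$$\frac{\mathbb E[N]}{n^t}\ge\frac{m\,v^t}{2\,(nv)^t}\ge\frac{z^\ell}{2\,(\ell+1)^k\,\bigl(1+k\ln(2k\ell)\bigr)^t}.$$

Since $z>1$, the right-hand side tends to infinity with $\ell$. ∎
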